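\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\MI}{\mathbf{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{problem}[definition]{Problem}
\numberwithin{equation}{section}

\begin{document}
\title{Optimal inside information for the control of stochastic Volterra equations with additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{MSC(2020):} 93E20, 60H20, 94A34, 30H10, 91G10

\paragraph{Keywords:} Stochastic Volterra equation; inside information; mutual information; Schur function; maximum principle; fractional kernel.

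\begin{abstract}
An insider controls the drift of a linear Volterra equation of convolution type with additive Brownian noise, and minimizes a long-run average cost. She may choose any signal about the future noise with information rate at most $R$. For quadratic costs we determine her optimal cost exactly, for every $R$, by a convex extremal problem for Schur functions, and we characterize its solution by a necessary and sufficient maximum principle. If the transfer functions are real analytic at nonzero frequencies and $R$ is too small for clairvoyant performance, then a noiseless family of Wiener integrals is an optimal signal. For the scalar mean-reverting fractional equation of index $H\in(0,1)$, with quadratic control cost and a state cost whose second derivative is positive, continuous and bounded, her loss against a clairvoyant controller is $(C+o(1))R^{-(4H+1)}$. We identify $C$ by a variational formula and show that it vanishes only in the Markov case $H=1/2$. As an application we find in closed form the best signal and portfolio in a Gaussian Volterra market with quadratic trading costs.
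\end{abstract}

\section{Introduction}

Let $B$ be a $d$-dimensional Brownian motion with natural filtration $\{\mathcal F_t\}_{t\ge0}$. We study the controlled stochastic Volterra equation
\begin{equation}\label{state}
X(t)=\int_0^t b(t-s)u(s)\,ds+\int_0^t\sigma(t-s)\,dB(s),\qquad t\ge0,
\end{equation}
with $b\in L^1(\R_+;\R^{n\times m})$ and $\sigma\in L^2(\R_+;\R^{n\times d})$. An equation with an additional convolution drift that is linear in $X$ takes this form when its resolvent is integrable.

At time $0$ the controller is told the value of a \emph{signal} $Z$. This is any random variable with values in a standard Borel space, possibly defined on an extension of the probability space. Her filtration $\mathbb H$ is the right-continuous completed version of
\[
\mathcal H_t=\mathcal F_t\vee\sigma(Z).
\]
A process $x$ has \emph{finite power} if $\E\int_0^T|x|^2dt\le C(1+T)$ for all $T$. Let $\mathcal A(Z)$ be the set of $\mathbb H$-progressive controls of finite power. The cost of $u\in\mathcal A(Z)$ is
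\[
J(u)=\limsup_{T\to\infty}\frac1T\,\E\int_0^T\ell(X(t),u(t))\,dt .
\]
Write $\hat\phi(s)=\int e^{-st}\phi(t)dt$, and let $^*$ denote the conjugate transpose. We work under one of two assumptions.

\begin{itemize}
\item[(Q)] $\ell(x,u)=|x+Du|^2$ for a constant matrix $D$, and $L=D+\hat b$ satisfies $L^*L\ge\eps_0I$ on the imaginary axis for some $\eps_0>0$.
\item[(F)] $n=m=d=1$ and $b=\sigma=K$, where $\hat K(s)=(s^{H+1/2}+\theta)^{-1}$, $0<H<1$, $\theta>0$. Moreover $\ell(x,u)=f(x)+u^2$, where $f\ge0$ is $C^2$ and $0<f''\le2c_0$.
\end{itemize}

Assumption (Q) covers the cost $|x|^2+|u|^2$, after adding $m$ zero coordinates to $X$. Under (F), $K\in L^1\cap L^2$ is a Mittag-Leffler kernel and \eqref{state} is the fractional equation
\[
X(t)=\int_0^t\frac{(t-s)^{H-1/2}}{\Gamma(H+1/2)}\big\{(u(s)-\theta X(s))\,ds+dB(s)\big\}.
\]

Draouil \cite{D} proves maximum principles for insider control of Volterra equations when $Z$ is given; see also \cite{DO,YS}. We ask which $Z$ the insider should want, and how much it is worth. Let $\MI$ denote mutual information in nats, and put
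\[
\mathcal Z_R=\Big\{Z:\ \limsup_{T\to\infty}T^{-1}\MI(Z;\mathcal F_T)\le R\Big\}.
\]

\begin{problem}\label{P1}
For $R\ge0$, compute
\[
V(R)=\inf_{Z\in\mathcal Z_R}\ \inf_{u\in\mathcal A(Z)}J(u),
\]
and find a signal and a control which attain it.
\end{problem}

Let $V_\infty$ be the optimal cost of a \emph{clairvoyant} controller, who knows all of $B$. Our results are as follows.

\begin{enumerate}
\item Under (Q), for every $R\ge0$,
\[
V(R)=V_\infty+\min\big\{\|P_+(\Theta^*N)\|^2:\ r(\Theta)\le R\big\}.
\]
Here $N$ is computed from the coefficients, $P_+$ is the projection onto the Hardy space, $\Theta$ is an analytic matrix contraction in the right half-plane, and $2r(\Theta)$ is the trace of its angular derivative at infinity. A Gaussian signal is optimal among all signals (Theorem \ref{main}).

\item Under (Q), if $R>0$ and $V(R)>V_\infty$, the minimizer is unique and is characterized by a maximum principle (Theorems \ref{suff} and \ref{nec}). If in addition $\hat b$ and $\hat\sigma$ are real analytic at nonzero frequencies, it is optimal to learn a family of Wiener integrals \emph{without any noise}. For rational $\hat b,\hat\sigma$ the family is finite (Theorem \ref{inner}). In classical Gaussian rate-distortion theory, by contrast, the optimal channel is noisy.

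\item Under (F), with $\bar X$ the stationary clairvoyant state,
\[
\lim_{R\to\infty}R^{4H+1}(V(R)-V_\infty)=\kappa_H\Big(\E\big[(\tfrac12f''(\bar X(0)))^{1/(2H+1)}\big]\Big)^{4H+2}.
\]
The constant $\kappa_H$ depends only on $H$ and is positive exactly when $H\ne1/2$ (Theorem \ref{frac}). So in the presence of fractional memory no finite rate gives clairvoyant performance. We give $\kappa_H$ by a variational formula, not in closed form.
\end{enumerate}

Section 7 solves a portfolio problem explicitly. Unlike \cite{D}, we treat neither jumps nor a controlled diffusion coefficient.

For logarithmic utility in a complete frictionless market, the value of a signal is its mutual information \cite{PK,AIS,ADI}, so all signals of the same size are equally good. The closest work to ours is that of Chahrour and Jurado \cite{CJ}. They introduced an information-theoretic measure of foresight, posed the problem of choosing foresight optimally, and solved it in closed form in a consumption-saving model. The computation with a single exponential in Section 7 should be regarded as a continuous-time counterpart of their solution. Martins, Dahleh and Doyle \cite{MDD} proved Bode-type inequalities for control with preview of finite capacity. Unrestricted anticipation and fixed preview windows are treated in \cite{Da,LLS}, and a general theory of filtrations as controls is begun in \cite{GZ}. In \cite{TEM,KH} the information constraint is on the feedback from the state. Here the past is free, as in source coding with feed-forward \cite{WM,VP}.

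\section{The information drift and Schur functions}

We use the following known result. It is F\"ollmer's entropy formula \cite{F} applied to the conditional laws of $B$ given $Z$; see also \cite{AIS,ADI}.

\begin{lemma}\label{drift}
We have $\MI(Z;\mathcal F_T)<\infty$ for all $T$ if and only if $dB=dW+\alpha\,dt$, where $W$ is an $\mathbb H$-Brownian motion and $\alpha$ is $\mathbb H$-progressive with $\E\int_0^T|\alpha|^2dt<\infty$ for all $T$. In that case $\MI(Z;\mathcal F_T)=\frac12\E\int_0^T|\alpha|^2dt$.
\end{lemma}

All functions on the imaginary axis will be matrix valued and satisfy $F(-i\omega)=\overline{F(i\omega)}$. Put
\[
\langle F\rangle=\frac1{2\pi}\int_\R\operatorname{Re}\tr F(i\omega)\,d\omega,\qquad\|F\|^2=\langle F^*F\rangle .
\]
Let $H^2,H^\infty$ be the Hardy spaces of the right half-plane, and let $P_+$ be the orthogonal projection of $L^2$ onto $H^2$. We recall some standard facts \cite{RR}. The orthogonal complement of $H^2$ is $\{F^*:F\in H^2\}$. Hence $\langle FG\rangle=0$ for $F,G\in H^2$, and $P_+(\Phi^*P_+F)=P_+(\Phi^*F)$ for $\Phi\in H^\infty$, $F\in L^2$. A function in $H^2$ which vanishes on a set of positive measure of the axis is zero.

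\begin{definition}
A \emph{Schur function} is a $d\times d$ function $\Theta\in H^\infty$ whose values are contractions. It is \emph{inner} if $\Theta^*\Theta=I$ a.e.\ on the axis. Its \emph{rate} is
\[
r(\Theta)=\sup_{x>0}\frac x2\tr(I-\Theta(x)).
\]
\end{definition}

Let $\T_\Theta$ be the operator on $L^2(\R_+;\R^d)$ which multiplies Laplace transforms by $\Theta$. It acts on matrix functions column by column, and $\T_\Theta^*\phi$ has transform $P_+(\Theta^*\hat\phi)$. The operators $\T_\Theta$ are exactly the contractions commuting with the right shifts $S_h$, $h\geq0$. For inner $\Theta$, let $P_\Theta=I-\T_\Theta\T_\Theta^*$ be the projection onto $\mathcal K_\Theta=\ker\T_\Theta^*$.

For example, $\Theta(s)=(s-z)/(s+z)$ with $z>0$ is inner, it has rate $z$, and $\mathcal K_\Theta$ is spanned by $e^{-zt}$.

\begin{lemma}\label{rate}
\begin{enumerate}
\item[(i)] $r(\Theta)=\lim_{x\to\infty}\frac x2\tr(I-\Theta(x))=\langle I-\Theta\rangle$. If this is finite, then $I-\Theta\in H^2$.
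\item[(ii)] $r(\Theta_1\Theta_2)=r(\Theta_1)+r(\Theta_2)$ for functions of finite rate, and $r(\Theta(\cdot/\varrho))=\varrho\,r(\Theta)$ for $\varrho>0$.
\item[(iii)] For $N\in L^2$, the minimum of $\|P_+(\Theta^*N)\|^2$ over $r(\Theta)\le R$ is attained. It is convex and nonincreasing in $R$, and it tends to $0$ as $R\to\infty$.
\end{enumerate}
\end{lemma}

\dproof
Put $\Xi=I-\Theta$, so that $\Xi^*\Xi\le\Xi+\Xi^*$. The Poisson formula gives $\frac x2\tr\Xi(x)=\langle\frac{x^2}{x^2+\omega^2}\Xi\rangle$, which increases to $\langle\Xi\rangle$. Also $\|\Xi\|^2\le2\langle\Xi\rangle$. This proves (i). Part (ii) follows, since $\langle\Xi_1\Xi_2\rangle=0$.

In (iii), a minimizing sequence has a subsequence which converges locally uniformly in the half-plane and weak$^*$ on the axis. The rate and the objective are lower semicontinuous under this convergence. The rate is affine and the objective is convex in $\Theta$. Finally, $\Theta=\frac s{s+x}I$ has finite rate, and $\|\Theta^*N\|\to0$ as $x\to\infty$.
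\fproof

Next we fix notation for long-run averages. Extend $B$ to a two-sided Brownian motion, without changing $\mathcal F_t$, and put
\[
B_t(\phi)=\int_\R\phi(s-t)^\top dB(s).
\]
Define $W_t(\phi)$ in the same way for $\phi$ supported in $\R_+$. Let
\[
\M_\rho[y]=\rho\int_0^\infty e^{-\rho t}\,\E[y(t)]\,dt,
\]
and let $\M[y]$ be its limit along a fixed ultrafilter as $\rho\downarrow0$. We use this when $\E\int_0^T|y|dt\le C(1+T)$. The mean $\M$ is linear, positive and invariant under time shifts. For $y\ge0$ it lies between the lower and upper Ces\`aro limits of $\E[y(t)]$.

Let $\mathcal W$ be the algebra of functions $\Phi=\Phi_0+\hat\varphi$ with $\Phi_0$ constant and $\varphi\in L^1(\R_+)$. For a process $x$ on $\R_+$ we write
\[
\Phi x(t)=\Phi_0x(t)+\int_0^t\varphi(t-s)x(s)\,ds.
\]
This operation preserves adaptedness and finite power. For a square-integrable stationary process $y$ on $\R$ and a bounded function $\Phi$ on the axis, $\Phi[y]$ is the output of the filter with frequency response $\Phi(i\omega)$. We write $x\simeq y$ if $\E|x(t)-y(t)|^2\to0$ as $t\to\infty$. For instance, $\Phi y\simeq\Phi[y]$ when $\Phi\in\mathcal W$.

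\begin{lemma}\label{mean}
Let $\Phi,\Psi\in\mathcal W$, let $x$ have finite power, and let $y$ be stationary. If $\Phi^*\Phi\le\Psi^*\Psi$ on the axis, then $\M|\Phi x|^2\le\M|\Psi x|^2$. Moreover $\M[y\cdot\Phi x]=\M[\Phi^*[y]\cdot x]$.
\end{lemma}

\dproof
The processes $x_\rho(t)=\sqrt\rho\,e^{-\rho t/2}x(t)$ are bounded in $L^2(\Omega\times\R_+)$ as $\rho\downarrow0$. The process $(\Phi x)_\rho$ is obtained from $x_\rho$ by the multiplier $\Phi(i\omega+\rho/2)$, which tends uniformly to $\Phi(i\omega)$. So the first claim follows from Plancherel's theorem. For the second, Fubini's theorem gives $\M_\rho[y\cdot\Phi x]=\M_\rho[\Phi(\cdot+\rho)^*[y]\cdot x]$, and we let $\rho\downarrow0$.
\fproof

\section{Transforming the choice of information to a deterministic extremal problem}

In Sections 3--5 we assume (Q). By the factorization theorem of Gohberg and Krein \cite{GK}, there is an $m\times m$ function $\Delta$ with $\Delta,\Delta^{-1}\in\mathcal W$ and $L^*L=\Delta^*\Delta$. Define
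\begin{equation}\label{defN}
N=-\hat\sigma^*L\Delta^{-1}=\hat\nu,\qquad k=\nu\mathbf 1_{\R_+},\qquad Y(t)=B_t(\nu),
\end{equation}
where $\nu\in L^2(\R;\R^{d\times m})$. Thus $\hat k=P_+N$, and
\begin{equation}\label{split}
Y(t)\simeq\int_0^t\nu(s-t)^\top dB(s)+B_t(k).
\end{equation}
The first step is the usual completion of squares.

\begin{lemma}\label{square}
We have $V_\infty=\|\hat\sigma\|^2-\|N\|^2$, and every $u$ of finite power satisfies
\[
J(u)\ge\M|X+Du|^2=V_\infty+\M|\Delta u-Y|^2 .
\]
Equality holds if $\Delta u\simeq v$ for a process $v$ that is jointly stationary with the increments of $B$.
\end{lemma}

\dproof
Put $U=L\Delta^{-1}$, so that $U^*U=I$, and let $X^0(t)=\int_{-\infty}^t\sigma(t-s)dB(s)$. Then $Y=-U^*[X^0]$. The process $X^\perp=X^0+U[Y]$ satisfies $U^*[X^\perp]=0$ and $\E|X^\perp(t)|^2=\|\hat\sigma\|^2-\|N\|^2$. Since $X+Du\simeq U(\Delta u-Y)+X^\perp$, Lemma \ref{mean} gives
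\[
\M|X+Du|^2=\|\hat\sigma\|^2-\|N\|^2+\M|\Delta u-Y|^2.
\]
If $\Delta u\simeq v$ as in the statement, then $\E|X(t)+Du(t)|^2$ converges, so $J(u)$ equals this mean. A clairvoyant controller can achieve $\Delta u\simeq Y$, which identifies $V_\infty$.
\fproof

The next two lemmas attach a Schur function to every signal, and a signal to every Schur function.

\begin{lemma}\label{toTheta}
Let $Z\in\mathcal Z_R$, and let $W$ be as in Lemma \ref{drift}. There is a Schur function $\Theta$ with $r(\Theta)\le R$ such that
\[
\M[B_t(\phi)W_t(\psi)]=(\phi,\T_\Theta\psi)_{L^2},\qquad\phi,\psi\in L^2(\R_+;\R^d).
\]
\end{lemma}

\dproof
Both $B$ and $W$ are Brownian motions, so the left side equals $(\phi,\T\psi)$ for a contraction $\T$. Shift invariance of $\M$ gives $S_h^*\T S_h=\T$. If $\phi$ is supported in $[0,h]$, then $B_t(\phi)$ is $\mathcal H_{t+h}$-measurable, so $(\phi,\T S_h\psi)=0$. Hence $\T S_h=S_hS_h^*\T S_h=S_h\T$, and $\T=\T_\Theta$ for a Schur function $\Theta$.

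Let $\phi_x(t)=\sqrt{2x}\,e^{-xt}I$ for $t\ge0$. By Jensen's inequality,
\[
|B_t(\phi_x)-W_t(\phi_x)|^2\le2\int_0^\infty e^{-xh}|\alpha(t+h)|^2dh .
\]
For $\rho<x$, the mean $\M_\rho$ of the right side is at most $\frac2{x-\rho}\M_\rho|\alpha|^2$. Since $\M|\alpha|^2\le2R$, we get
\begin{equation}\label{key}
\M|B_t(\phi_x)-W_t(\phi_x)|^2\le4R/x .
\end{equation}
The left side is $2\tr(I-\Theta(x))$. Hence $r(\Theta)\le R$.
\fproof

For inner functions the following construction is a noncanonical representation of Brownian motion, a classical idea; see \cite{JY}.

\begin{lemma}\label{toZ}
Let $r(\Theta)<\infty$. There is a signal $Z$, jointly Gaussian with $B$, such that $\MI(Z;\mathcal F_T)=r(\Theta)T$ for all $T$, the pair $(B,W)$ has stationary increments, and
\begin{equation}\label{cond}
B_t(\phi)-\E[B_t(\phi)|\mathcal H_t]=W_t(\T_\Theta^*\phi),\qquad\phi\in L^2(\R_+;\R^d),\ t\ge0.
\end{equation}
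If $\Theta$ is inner, then $\E[B_t(\phi)|\mathcal H_t]=B_t(P_\Theta\phi)$, and $\sigma(Z)$ is generated, up to null sets, by the variables $B_0(\phi)$ with $\phi\in\mathcal K_\Theta$.
\end{lemma}

\dproof
Put $\Xi=I-\Theta$ and $\Sigma=(I-\Theta\Theta^*)^{1/2}$ on the axis. Since $\Xi\Xi^*+\Sigma^2=\Xi+\Xi^*$, we have $\|\Xi\|^2+\|\Sigma\|^2=2r(\Theta)$. Write $\Xi=\hat\xi$ and $\Sigma=\hat\varsigma$, with $\xi\in L^2(\R_+)$ and $\varsigma\in L^2(\R)$. Take independent two-sided Brownian motions $W,W'$ and define
\[
\alpha(t)=-\int_{-\infty}^t\xi(t-s)dW(s)+\int_\R\varsigma(t-s)dW'(s),\qquad dB=dW+\alpha\,dt.
\]
The Gaussian noise $dB$ has spectral density $\Theta\Theta^*+\Sigma^2=I$, so $B$ is a Brownian motion. Let $Z$ be the random element of $L^2_{loc}(\R_+;\R^d)$ given by
\[
Z(t)=\alpha(t)+\int_0^t\xi(t-s)dW(s).
\]
It is independent of $W|_{\R_+}$. On $\R_+$ we have $B=W-\xi*W+\int_0^\cdot Z(s)ds$. Solving this linear Volterra equation for $W$ shows that $\mathbb H$ is generated by $Z$ and $W|_{\R_+}$. Thus $W$ is an $\mathbb H$-Brownian motion, $\alpha$ is adapted, and $\E|\alpha(t)|^2=2r(\Theta)$. Lemma \ref{drift} now gives the value of $\MI(Z;\mathcal F_T)$.

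For compactly supported $\phi$, the stochastic Fubini theorem gives
\begin{equation}\label{known}
B_t(\phi)-W_t(\T_\Theta^*\phi)=\int_t^\infty\phi(s-t)^\top\Big(Z(s)-\int_0^t\xi(s-\tau)dW(\tau)\Big)ds .
\end{equation}
The right side is $\mathcal H_t$-measurable, and \eqref{cond} follows by density.

If $\Theta$ is inner, then $\T_\Theta$ is an isometry, and \eqref{cond} gives $\E|B_t(\T_\Theta\psi)-W_t(\psi)|^2=0$. So the left side of \eqref{known} is $B_t(P_\Theta\phi)$. Taking $t=0$ identifies $\sigma(Z)$.
\fproof

Problem \ref{P1} therefore leads to a deterministic convex problem.

\begin{problem}\label{P2}
Minimize $\|P_+(\Theta^*N)\|^2=\|\T_\Theta^*k\|^2_{L^2}$ over Schur functions with $r(\Theta)\le R$.
\end{problem}

\begin{theorem}[The value of inside information]\label{main}
Assume (Q). Let $R\ge0$ and let $\Theta$ solve Problem \ref{P2}. Then
\[
V(R)=V_\infty+\|P_+(\Theta^*N)\|^2,
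\]
and $V(R)$ is attained by a signal jointly Gaussian with $B$. If $\Theta$ is inner and $(\phi_j)$ is an orthonormal basis of $\mathcal K_\Theta$, an optimal pair is
\begin{equation}\label{opt}
Z=\Big(\int_0^\infty\phi_j^\top dB\Big)_j,\qquad u=\Delta^{-1}v,\qquad v(t)=\int_0^t\nu(s-t)^\top dB(s)+B_t(P_\Theta k).
\end{equation}
\end{theorem}

\dproof
Let $Z\in\mathcal Z_R$ and $u\in\mathcal A(Z)$. Let $\Theta'$ be given by Lemma \ref{toTheta}, and put $\psi=\T_{\Theta'}^*k$. The vector $W_t(\psi)$ is centered and independent of $\mathcal H_t$. By \eqref{split},
\[
\M|Y-\Delta u|^2\ge2\M[(Y-\Delta u)\cdot W_t(\psi)]-\|\psi\|^2=2(k,\T_{\Theta'}\psi)-\|\psi\|^2=\|\T_{\Theta'}^*k\|^2 .
\]
With Lemma \ref{square}, this proves the lower bound.

Conversely, take the signal that Lemma \ref{toZ} attaches to $\Theta$, and let $u=\Delta^{-1}v$ with
\[
v(t)=\int_0^t\nu(s-t)^\top dB(s)+\E[B_t(k)|\mathcal H_t].
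\]
Then $v\simeq Y-W_t(\T_\Theta^*k)$, so $J(u)=V_\infty+\|\T_\Theta^*k\|^2$ by Lemma \ref{square}. The last part of Lemma \ref{toZ} gives \eqref{opt}.
\fproof

\section{A sufficient maximum principle for the information}

Let $2\lambda>0$ be a price per unit of rate, and consider
\[
\mathcal L_\lambda(\Theta)=\|P_+(\Theta^*N)\|^2+2\lambda r(\Theta).
\]
To a Schur function of finite rate we associate the functions
\begin{equation}\label{adj}
q=P_+(\Theta^*N),\qquad\mu=\lambda I-qq^*,\qquad g=qN^*+\mu\Theta^*-\lambda I
\end{equation}
on the axis. We also put $\Xi=I-\Theta$ and $\Pi=I-\Theta^*\Theta$. Note that
\begin{equation}\label{ident}
g=qN^*-qq^*\Theta^*-\lambda\Xi^*,\qquad N^*\Theta=q^*+F\quad\text{for some }F\in H^2 .
\end{equation}
For the signal of Lemma \ref{toZ}, the insider's forecast error has spectral density $q^*q$. So the condition $\mu\ge0$ below says that this spectrum stays under the level $\lambda$.

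\begin{theorem}[Sufficient maximum principle]\label{suff}
Assume (Q). Suppose that $r(\Theta)<\infty$ and
\begin{equation}\label{MP}
\mu\ge0\ \text{ a.e.},\qquad g\in H^2 .
\end{equation}
Then $\mu\Pi=0$ a.e., and $\Theta$ is the unique minimizer of $\mathcal L_\lambda$. In particular, it is the unique solution of Problem \ref{P2} for $R=r(\Theta)$.
\end{theorem}

\dproof
Since $\mu\ge0$, we have $q\in H^\infty$. By \eqref{adj} and \eqref{ident},
\[
g\Theta=qF+\lambda\Xi-\mu\Pi .
\]
Hence $\mu\Pi\in H^2$. Its trace is real on the axis, so the trace vanishes. As $\mu$ and $\Pi$ are nonnegative, $\mu\Pi=0$.

Let $r(\Theta')<\infty$ and $\delta=\Theta'-\Theta\in H^2$. Using $\langle g\delta\rangle=0$ and then $\mu\Pi=0$, we get
\begin{align*}
\mathcal L_\lambda(\Theta')-\mathcal L_\lambda(\Theta)
&=\|P_+(\delta^*N)\|^2+2\langle(qN^*-\lambda I)\delta\rangle\\
&\ge-2\langle\mu\Theta^*\delta\rangle
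=\langle\mu\delta^*\delta\rangle+\langle\mu(I-\Theta'^*\Theta')\rangle\ge\langle\mu\delta^*\delta\rangle\ge0 .
\end{align*}
Since $q\in L^2$, the matrix $\mu$ is invertible outside a set of finite measure. Equality thus forces $\delta=0$ on a set of positive measure, and so $\delta=0$.
\fproof

\section{A necessary maximum principle for the information}

\begin{theorem}[Necessary maximum principle]\label{nec}
Assume (Q), $R>0$ and $V(R)>V_\infty$. Then Problem \ref{P2} has exactly one solution $\Theta$. It has rate $R$ and satisfies \eqref{MP} for some $\lambda>0$.
\end{theorem}

\dproof
Let $\Theta$ be a solution. By Lemma \ref{rate}(iii) and Theorem \ref{main}, $V$ is convex and decreases to $V_\infty$. It therefore has a subgradient $-2\lambda<0$ at $R$. For every $\Theta'$ of finite rate,
\[
\mathcal L_\lambda(\Theta')\ge V(r(\Theta'))-V_\infty+2\lambda r(\Theta')\ge V(R)-V_\infty+2\lambda R\ge\mathcal L_\lambda(\Theta).
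\]
So $\Theta$ minimizes $\mathcal L_\lambda$, and taking $\Theta'=\Theta$ gives $r(\Theta)=R$. We use two variations that remain in the Schur class.

First let $w\ge0$ be a smooth, compactly supported, Hermitian function on the axis, and put $p=P_+w$. Then $p\in H^2\cap H^\infty$ and $p+p^*=w$. For $\eps>0$, $\exp(-\eps p)$ is a Schur function of rate $\eps\langle p\rangle=\frac\eps2\langle w\rangle$. Hence
\[
\mathcal L_\lambda(\Theta\exp(-\eps p))=\|P_+(\exp(-\eps p^*)q)\|^2+2\lambda R+\eps\lambda\langle w\rangle
=\mathcal L_\lambda(\Theta)+\eps\langle w\mu\rangle+O(\eps^2).
\]
Thus $\langle w\mu\rangle\ge0$ for all such $w$, and $\mu\ge0$. In particular $q$ is bounded, so $g\in L^2$ by \eqref{ident}.

Next fix $x>0$ and a real $d\times d$ matrix $A$, and put
\[
h(s)=\frac A{s+x},\qquad p(s)=\frac{\Theta(x)^\top A}{s+x}+A^\top\frac{\Theta(s)-\Theta(x)}{x-s},\qquad\delta=h-\Theta p .
\]
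These functions are analytic and $O((1+|s|)^{-1})$ in the half-plane. On the axis,
\begin{equation}\label{pp}
p+p^*=\Theta^*h+h^*\Theta .
\end{equation}
Therefore, for some constant $C$ and all real $\eps$,
\[
I-(\Theta+\eps\delta)^*(\Theta+\eps\delta)=(I-\eps p)^*\Pi(I-\eps p)-\eps^2(p^*\Pi p+\delta^*\delta)\ge-\frac{2C\eps^2}{1+\omega^2}I .
\]
It follows that $\Theta_\eps=(\Theta+\eps\delta)\exp(-C\eps^2/(s+1))$ is a Schur function for both signs of $\eps$.

As $y\to+\infty$ we have $y\delta(y)\to\Xi(x)^\top A+A^\top\Xi(x)$. By Lemma \ref{rate}(i),
\[
r(\Theta_\eps)=R-\eps\tr(\Xi(x)^\top A)+O(\eps^2)=R-\eps\langle\Xi^*h\rangle+O(\eps^2).
\]
By \eqref{ident} and \eqref{pp}, $\langle qN^*\Theta p\rangle=\langle qq^*p\rangle=\langle qq^*\Theta^*h\rangle$. Consequently
\[
0=\frac12\frac d{d\eps}\mathcal L_\lambda(\Theta_\eps)\Big|_{\eps=0}=\langle qN^*\delta\rangle-\lambda\langle\Xi^*h\rangle=\langle gh\rangle .
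\]
The functions $h$ span a dense subspace of $H^2$, so $g\in H^2$. Uniqueness follows from Theorem \ref{suff}.
\fproof

\section{Applications}

\subsection{The case when the transfer functions are analytic}

The hypothesis of the next theorem holds for exponentially decaying kernels, for completely monotone kernels, and for the fractional kernel $K$.

\begin{theorem}[A noiseless signal is optimal]\label{inner}
Assume (Q), $R>0$ and $V(R)>V_\infty$. Suppose that $\hat b(i\omega)$ and $\hat\sigma(i\omega)$ are real analytic for $\omega\ne0$. Then the solution $\Theta$ of Problem \ref{P2} is inner, so \eqref{opt} is optimal. If $\hat b$ and $\hat\sigma$ are rational, the number of Wiener integrals in the signal \eqref{opt} is at most the McMillan degree of $P_+N$.
\end{theorem}

\dproof
Work near a point $i\omega_0\ne0$. In the identity $\Delta^*=L^*L\Delta^{-1}$, the left side extends analytically to the left of the axis and the right side to the right. By Morera's theorem $\Delta$ is real analytic near $i\omega_0$, and hence so is $N$. The same argument applies to $q^*=N^*\Theta-F$, because both sides take their boundary values locally in $L^2$.

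So $\det\mu$ is real analytic on each open half of the axis. It vanishes identically on neither, since $q\in L^2$. Thus $\mu$ is invertible a.e. By Theorems \ref{suff} and \ref{nec} we have $\mu\Pi=0$, and so $\Pi=0$.

In the rational case $N$ is rational and bounded, so $g\in H^\infty$. By Kronecker's theorem, the Hankel operator $\Phi\mapsto(I-P_+)(N^*\Phi)$ on $H^2$ has rank equal to the McMillan degree of $P_+N$. It suffices to show that it is injective on the transforms of $\mathcal K_\Theta$. Let $\Phi$ be such a transform with $N^*\Phi\in H^2$. Then $\Theta^*\Phi$ is orthogonal to $H^2$, while
\[
\mu\Theta^*\Phi=g\Phi+\lambda\Phi-qN^*\Phi\in H^2 .
\]
Hence $\|\mu^{1/2}\Theta^*\Phi\|=0$, which gives $\Phi=0$.
\fproof

\subsection{The case when the kernel is fractional and the cost is convex}

Assume (F), and put
\[
a=H+\tfrac12,\qquad\beta=2H+1,\qquad\gamma=2H+\tfrac12,\qquad X^0(t)=\int_{-\infty}^tK(t-s)dB(s).
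\]
Identify a square-integrable functional of the two-sided $B$ with the stationary process formed by its time shifts. On this Hilbert space, the functional
\[
u\mapsto\E\big[f(\hat K[u](0)+X^0(0))+u(0)^2\big]
\]
is continuous and strongly convex. Let $\bar u$ be its minimizer, and put
\[
\bar X=\hat K[\bar u]+X^0,\qquad F(t)=\tfrac12f'(\bar X(t)),\qquad c(t)=\tfrac12f''(\bar X(t))\in(0,c_0].
\]
The first-order condition reads $\bar u=-\hat K^*[F]$. Define, for scalar Schur functions,
\begin{equation}\label{kappa}
\kappa_H=\inf\big\{\|P_+(\Theta^*|\omega|^{-\beta})\|^2:\ r(\Theta)\le1,\ \Theta|\omega|^{-\beta}\in L^2\big\}.
\end{equation}
The function $\Psi(s)=(s/(s+\eta))^3$ has rate $3\eta/2$ and satisfies $\Psi|\omega|^{-\beta}\in L^2$, so $\kappa_H<\infty$. By scaling, the infimum under the constraint $r(\Theta)\le\varrho$ is $\kappa_H\varrho^{-2\gamma}$.

\begin{theorem}[Sharp rate of approach to clairvoyance]\label{frac}
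Assume (F). Then
\[
\lim_{R\to\infty}R^{4H+1}\big(V(R)-V_\infty\big)=\kappa_H\big(\E[c(0)^{1/\beta}]\big)^{2\beta}.
\]
Moreover $\kappa_H>0$ if and only if $H\ne1/2$.
\end{theorem}

On the time scale $1/R$, the clairvoyant control is a Gaussian process multiplied by the curvature $c(t)$. The next lemma makes this precise. The rate is then allocated according to $c(t)$, an idea familiar from high-resolution coding of diffusions \cite{De}.

For a function $\chi$ of the frequency write $\chi_R=\chi(\cdot/R)$. Put $B_t^R(\phi)=B_t(\sqrt R\,\phi(R\,\cdot))$, and define $W_t^R$ likewise. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$.

\begin{lemma}\label{tangent}
Let $\Phi\in\mathcal W$ with $\Phi(\infty)=1$, and let $y=\Phi[\bar u]$. The spectral measure of $y$ gives mass at most $C\Lambda^{-2\gamma}$ to $\{|\omega|>\Lambda\}$. If $\chi$ is bounded, continuous and $O(|\omega|^3)$ at $0$, and $\hat\psi=\chi^*|\omega|^{-\beta}$, then
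\begin{equation}\label{tan}
\lim_{R\to\infty}\big\|R^\gamma\chi_R[y](t)+c(t)B_t^R(\psi)\big\|_2=0 .
\end{equation}
\end{lemma}

\dproof
By stationarity take $t=0$. We have $|\hat K(i\omega)|\le C(1+|\omega|)^{-a}$. Hence $\|X^0(h)-X^0(0)\|_4\le C|h|^H$, while the increments of $\hat K[\bar u]$ are $O(|h|^{a\wedge1})=o(|h|^H)$ in $L^2$ as $h\to0$. Since $f''$ is bounded and continuous,
\begin{equation}\label{lin}
\|F(h)-F(0)-c(0)(X^0(h)-X^0(0))\|_2=o(|h|^H),\qquad h\to0,
\end{equation}
and $\|F(h)-F(0)\|_2\le C|h|^H$ for all $h$.

Average the squared increment bounds over $h\in[0,1/R]$. This shows that the spectral measures of $F$ and $X^0$ integrate $1\wedge(\omega/R)^2$ to at most $CR^{-2H}$. As $y=-\Phi\hat K^*[F]$, the first claim follows. With $\|g\|_*=\sup_{\omega\neq0}|g(\omega)|/(1\wedge|\omega|)$ we also get
\begin{equation}\label{star}
R^H\|g_R[F](0)\|_2+R^H\|g_R[X^0](0)\|_2\le C\|g\|_* .
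\end{equation}

If $g\in C_c^\infty(\R\setminus\{0\})$, its kernel is a Schwartz function with integral zero. So \eqref{lin} and dominated convergence give
\begin{equation}\label{gg}
R^H\|g_R[F](0)-c(0)g_R[X^0](0)\|_2\to0 .
\end{equation}
By \eqref{star}, this extends to the $\|\cdot\|_*$-closure of $C_c^\infty(\R\setminus\{0\})$. That closure contains $g=\chi\cdot(-i\omega)^{-a}$, which is continuous, $o(|\omega|)$ at $0$ and $o(1)$ at infinity.

Now $R^\gamma\chi_R[y]=-R^H(g^R)_R[F]$, where $g^R(\omega)=\chi(\omega)\Phi(iR\omega)R^a\hat K(iR\omega)^*$. We have $|g^R|\le C|g|$, and $g^R\to g$ locally uniformly off $0$. Hence $\|g^R-g\|_*\to0$. Finally, $g(\omega)R^a\hat K(iR\omega)\to\chi|\omega|^{-\beta}$ in $L^2(d\omega)$, which means that $\|R^Hg_R[X^0](0)-B_0^R(\psi)\|_2\to0$. Together with \eqref{star} and \eqref{gg}, this proves \eqref{tan}.
\fproof

\noindent Proof of Theorem \ref{frac}.

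\medskip\noindent\emph{Step 1: comparison with a tracking error.}
Choose $\Delta$ with $\Delta^{\pm1}\in\mathcal W$, $\Delta(\infty)=1$ and $|\Delta|^2=1+c_0|\hat K|^2$. Let $u$ have finite power, and put $w=u-\bar u$. Then $X-\bar X\simeq\hat Kw$, and Taylor's formula gives
\[
w^2\le\ell(X,u)-\ell(\bar X,\bar u)-2F(X-\bar X)-2\bar uw\le w^2+c_0(X-\bar X)^2 .
\]
By Lemma \ref{mean} and the first-order condition, the sum of the two linear terms has mean zero. It follows that $V_\infty=\E[\ell(\bar X(0),\bar u(0))]$ and
\begin{equation}\label{sand}
\M[w^2]\le\M[\ell(X,u)]-V_\infty\le\M[(\Delta w)^2].
\end{equation}

\medskip\noindent\emph{Step 2: the lower bound.}
We may assume that $\underline v=\liminf R^{2\gamma}(V(R)-V_\infty)$ is finite. Along a sequence $R\to\infty$, choose $Z_R\in\mathcal Z_R$ and $u_R\in\mathcal A(Z_R)$ with $R^{2\gamma}(J(u_R)-V_\infty)\to\underline v$. Let $X_R$ be the state. The filtration $\mathbb H$ and the Brownian motion $W$ now depend on $R$. Let $\M'$ be the limit of $\M$ along a free ultrafilter on this sequence.

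By \eqref{sand}, $\M'[(X_R-\bar X)^2]=0$. Since the law of $\bar X(t)$ is fixed, the adapted process $c_R=\frac12f''(X_R)$ satisfies $\M'|c_R-c|=0$. The variables $B_t^R(\phi)$ and $W_t^R(\phi)$ have fixed Gaussian laws. So, by H\"older's inequality, we may interchange $c$ and $c_R$ in the means below.

Let $(\pi_j)$ be a finite continuous partition of unity on $[0,c_0]$. Put $y_j=\min\operatorname{supp}\pi_j$ and $p_j=\E[\pi_j(c(0))]$, and discard the indices with $p_j=0$. On $L^2(\R_+)$ consider the bilinear forms
\[
\mathfrak b_j(\phi,\phi')=p_j^{-1}\M'[\pi_j(c(t))B_t^R(\phi)W_t^R(\phi')].
\]
We have
\begin{equation}\label{diag}
\M'[\pi_j(c(t))W_t^R(\phi)^2]=\M'[\pi_j(c(t))B_t^R(\phi)^2]=p_j\|\phi\|^2 .
\end{equation}
For $W$, this holds because $c_R(t)$ is $\mathcal H_t$-measurable. For $B$, it holds because $B_0^R(\phi)^2-\|\phi\|^2$ is a double Wiener integral whose kernel tends weakly to zero.

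Thus $\mathfrak b_j$ has norm at most one. It is invariant under simultaneous shifts, since $c$ is continuous in probability. It vanishes when $\phi$ is supported in $[0,h]$ and $\phi'$ in $[h,\infty)$, since $c_R$ is adapted. As in Lemma \ref{toTheta}, $\mathfrak b_j(\phi,\phi')=(\phi,\T_{\Theta_j}\phi')$ for a Schur function $\Theta_j$. By \eqref{diag} and by \eqref{key} with $Rx$ in place of $x$, we get $\sum_j2p_j(1-\Theta_j(x))\le4/x$. Hence
\begin{equation}\label{budget}
\sum_jp_jr(\Theta_j)\le1 .
\end{equation}

Fix $\eta>0$. Apply Lemma \ref{tangent} with $\Phi=1$ and $\chi=\Psi=(s/(s+\eta))^3$, and put $k=\psi\mathbf 1_{\R_+}$. Since $\Psi_R\in\mathcal W$, we obtain
\[
R^\gamma\Psi_R(u_R-\bar u)(t)=A_R(t)+c_R(t)B_t^R(k)+e_R(t),
\]
where $A_R$ is $\mathbb H$-adapted and $\M'[e_R^2]=0$. As $|\Psi_R|\le1$, Lemma \ref{mean} and \eqref{sand} give
\[
\underline v\ge\M'\big[c_R(t)^2\operatorname{Var}(B_t^R(k)|\mathcal H_t)\big].
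\]
Now $c_R^2\ge\sum_jy_j^2\pi_j(c_R)$. Moreover, for $k_j=\T_{\Theta_j}^*k$,
\[
\operatorname{Var}(B_t^R(k)|\mathcal H_t)\ge2\E[B_t^R(k)W_t^R(k_j)|\mathcal H_t]-\|k_j\|^2 .
\]
Therefore $\underline v\ge\sum_jp_jy_j^2\|k_j\|^2$. We have $\hat k_j=P_+((\Theta_j\Psi)^*|\omega|^{-\beta})$ and $2\beta=1+2\gamma$. So \eqref{kappa}, \eqref{budget} and H\"older's inequality yield
\[
\underline v\ge\kappa_H\sum_jp_jy_j^2\big(r(\Theta_j)+\tfrac32\eta\big)^{-2\gamma}
\ge\kappa_H\Big(\sum_jp_jy_j^{1/\beta}\Big)^{2\beta}\big(1+\tfrac32\eta\big)^{-2\gamma}.
\]
Let $\eta$ and the diameters of the supports tend to zero. This proves the lower bound.

\medskip\noindent\emph{Step 3: reduction of the upper bound to finite horizons.}
Let $y$ be a stationary functional of $B$. Call a pair $(r,e)$ \emph{attainable} for $y$ if there are signals $Z_T$, and processes $v_T$ on $[0,T]$ adapted to $\mathcal F_t\vee\sigma(Z_T)$, such that
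\[
\limsup_{T\to\infty}\frac{\MI(Z_T;B)}T\le r,\qquad\limsup_{T\to\infty}\frac1T\E\int_0^T|v_T-y|^2dt\le e^2 .
\]
Here $B$ denotes the whole two-sided path. Attainable pairs add when the targets are added. Indeed, the signals can be drawn conditionally independently given $B$, and then mutual information is subadditive.

If $(r,e)$ is attainable for $y=\Delta[\bar u]$, then
\begin{equation}\label{att}
V(r')-V_\infty\le e^2\qquad\text{for all }r'>r .
\end{equation}
To see this, fix a large $T$ and concatenate independent copies of $(B|_{[0,T]},Z_T,v_T)$. The sequence of signals belongs to $\mathcal Z_{r'}$, and the concatenated process $v$ is adapted. On each block, compare $y$ with its conditional expectation given the increments of $B$ on that block. By martingale convergence, the time average of the mean square difference tends to zero as $T\to\infty$. Using this once before and once after concatenation gives $\M|v-y|^2\le e^2+o(1)$.

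Take $u=\Delta^{-1}v$. Its expected running cost is asymptotically periodic, so $J(u)=\M[\ell(X,u)]$. Now \eqref{sand} gives \eqref{att}.

For the rest of the upper bound, let $y=\Delta[\bar u]$ and $0<\eta<1/2$. Choose an even continuous $\chi$ with values in $[0,1]$, equal to $0$ near the origin and to $1$ outside $[-\eta,\eta]$. We treat $(1-\chi)_R[y]$ and $\chi_R[y]$ separately.

\medskip\noindent\emph{Step 4: low frequencies.}
Let $R\ge1/\eta$, and put $\Lambda_j=2^{-j}\eta R$ for $0\le j\le j_0$, where $1\le\Lambda_{j_0}<2$. Split $(1-\chi)_R[y]$ into its spectral components $y^j$ on the bands $\Lambda_j/2<|\omega|\le\Lambda_j$, the last band being all of $|\omega|\le\Lambda_{j_0}$. By Lemma \ref{tangent}, $\E|y^j(t)|^2\le C\Lambda_j^{-2\gamma}$.

Fix a Schwartz function $\zeta$ whose Fourier transform is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. The sampling theorem gives
\[
y^j(t)=\sum_{i\in\mathbb Z}y^j(i/\Lambda_j)\,\zeta(\Lambda_jt-i).
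\]
Reveal the samples taken in $[0,T]$, each with independent Gaussian noise of standard deviation $2^{-j}\eta R^{-\gamma}$, and insert them in this formula. The omitted samples contribute nothing to the average error as $T\to\infty$. By the capacity formula for the Gaussian channel, each sample costs at most $C(j+|\log\eta|)$ nats. Summing over $j$, we find that
\begin{equation}\label{low}
\big(C\eta|\log\eta|R,\ C\eta R^{-\gamma}\big)\quad\text{is attainable for }(1-\chi)_R[y],
\end{equation}
with $C$ independent of $\eta$ and $R$.

\medskip\noindent\emph{Step 5: high frequencies.}
Fix $\eps>0$, and put
\[
m_\eps=\E[(c(0)+\eps)^{1/\beta}],\qquad\varrho(x)=(x+\eps)^{1/\beta}/m_\eps .
\]
Then
\begin{equation}\label{alloc}
\E[\varrho(c(0))]=1,\qquad\E[c(0)^2\varrho(c(0))^{-2\gamma}]\le m_\eps^{2\beta}.
\end{equation}
Choose $\Theta$ admissible in \eqref{kappa} with value less than $\kappa_H+\eps$, and let $\hat\psi=\chi|\omega|^{-\beta}$. By scaling and dominated convergence, for all small $\eta$,
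\[
\|P_+(\Theta(\cdot/\varrho)^*\hat\psi)\|^2\le(\kappa_H+\eps)\varrho^{-2\gamma}\qquad\text{for all }\varrho\in[\varrho(0),\varrho(c_0)].
\]
Fix such an $\eta$.

Let $\tilde c$ be obtained by freezing $c$ on the intervals $[i\tau,(i+1)\tau)$ and rounding it to a finite grid in $[0,c_0]$. By taking $\tau$ and the mesh small, we make $\sup_t\|\tilde c(t)-c(t)\|_4$ as small as we wish. By \eqref{tan}, for large $R$ the process $R^\gamma\chi_R[y](t)$ is then as close as we wish to $-\tilde c(t)B_t^R(\psi)$ in $L^2$, uniformly in $t$.

For each of the finitely many values $\varrho$ of $\varrho(\tilde c)$, apply Lemma \ref{toZ} to $\Theta(\cdot/\varrho)$. Let $Q_\varrho$ be the conditional law of the resulting signal given $B|_{[0,l]}$. This channel carries at most $\varrho l$ nats. By \eqref{cond}, it provides an adapted estimate of $\int_0^l\psi(s-t)dB(s)$ whose mean square error, averaged over $t\in[0,l]$, is at most
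\[
(\kappa_H+\eps)\varrho^{-2\gamma}+o(1),\qquad l\to\infty .
\]
The averaged mean square difference between this integral and $B_t(\psi)$ is also $o(1)$. Fix $l$ large.

Cut each interval of length $\tau$ into $\lfloor R\tau/l\rfloor$ blocks of length $l/R$ and a remainder, on which we use the estimate zero. On each block, apply all the channels $Q_\varrho$ to the rescaled increments of $B$, conditionally independently. Reveal $\tilde c$ on $[0,T]$ and, on each block, only the output with $\varrho=\varrho(\tilde c)$. Multiply the corresponding estimate by $-R^{-\gamma}\tilde c$.

The values of $\tilde c$ have entropy at most $C(1+T)$, where $C$ does not depend on $R$. The remaining information is at most the expected sum, over the blocks, of the relative entropies of the selected conditional law with respect to the unconditional output law of that channel.

For each fixed $\varrho$, these relative entropies are i.i.d.\ and integrable across blocks, with mean at most $\varrho l$. The rescaled integrated squared errors are also i.i.d.\ and integrable. By the law of large numbers, both averages over an interval of length $\tau$ converge in $L^1$ as $R\to\infty$. There are only finitely many $\varrho$, so this remains true for the selected value, although the selection depends on $B$. Using \eqref{alloc}, we conclude that for all large $R$,
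\begin{equation}\label{high}
\Big((1+\eps)R,\ \big((\kappa_H+\eps)^{1/2}m_\eps^{\beta}+\eps\big)R^{-\gamma}\Big)\quad\text{is attainable for }\chi_R[y].
\end{equation}

Add \eqref{low} and \eqref{high}, and apply \eqref{att}. Letting $R\to\infty$, then $\eta\to0$, and then $\eps\to0$ proves the upper bound.

\medskip\noindent\emph{Step 6: positivity of $\kappa_H$.}
Take $\Psi$ with $\eta=2/3$. If $H=1/2$, then $\Psi|\omega|^{-2}=-\Psi s^{-2}\in H^2$, so $\kappa_H=0$.

Conversely, suppose that $\kappa_H=0$. For admissible $\Theta$,
\[
\|P_+(\Theta^*\Psi^*|\omega|^{-\beta})\|\le\|P_+(\Theta^*|\omega|^{-\beta})\|.
\]
Apply Lemma \ref{rate}(iii) to $N=\Psi^*|\omega|^{-\beta}$. It gives a $\Theta$ of rate at most $1$, hence not identically zero, with $\Theta\Psi|\omega|^{-\beta}\in H^2$. For $\pm\omega>0$ this function equals $e^{\pm i\pi\beta/2}$ times $\Theta\Psi s^{-\beta}$, which is a nonzero element of $H^2$. By the uniqueness theorem, $e^{i\pi\beta}=1$. Since $1<\beta<3$, we get $H=1/2$.
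\fproof

\section{Example: The best inside information in a Volterra market with trading costs}

Suppose that the interest rate is zero and that the price of a risky asset, measured from its initial value, is
\[
S(t)=\int_0^tG(t-s)\,dB(s),\qquad G\in L^2(\R_+),\quad d=1.
\]
It need not be a semimartingale. The insider holds $\pi(t)$ shares, where $\pi(0)=0$ and both $\pi$ and $\dot\pi$ are $\mathbb H$-progressive of finite power. Given a trading cost $\Lambda>0$ and an inventory penalty $\Gamma>0$, she maximizes
\begin{equation}\label{port}
\liminf_{T\to\infty}\frac1T\,\E\Big[\pi(T)S(T)-\int_0^T\Big(S\dot\pi+\frac\Lambda2\dot\pi^2+\frac\Gamma2\pi^2\Big)dt\Big].
\end{equation}

In this section put $a=\sqrt{\Gamma/\Lambda}$ and $u=\dot\pi+a\pi$. Since $\E[\pi(T)^2]=O(T)$ and $\E[S(T)^2]$ is bounded, the terminal term does not contribute. So \eqref{port} equals $\|G\|^2/(2\Lambda)-\frac\Lambda2J(u)$, where the running cost of $J$ is $(\dot\pi+S/\Lambda)^2+a^2\pi^2$. This is of the form (Q), with
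\[
L=\frac1{s+a}\binom sa,\qquad\hat\sigma=\frac1\Lambda\binom{\hat G}0,\qquad\Delta=1 .
\]
By \eqref{defN},
\[
N=-\frac{s\,\hat G^*}{\Lambda(s+a)},\qquad k(t)=k_0e^{-at},\qquad k_0=\frac{a\hat G(a)}\Lambda .
\]
The $\mathcal F_t$-measurable term in \eqref{split} is
\[
u_0(t)=\frac1\Lambda\,\E\Big[\int_t^\infty ae^{-a(s-t)}S(s)\,ds-S(t)\,\Big|\,\mathcal F_t\Big].
\]

Assume $k_0\ne0$, and let $0<R<a$. We try
\[
\Theta(s)=\frac{s-R}{s+R},\qquad\lambda=\frac{k_0^2\Theta(a)^2}{a^2-R^2}.
\]
Problem \ref{P2} does not change if $N$ is replaced by $\hat k$. After this replacement, \eqref{adj} becomes
\[
q=\frac{k_0\Theta(a)}{s+a},\qquad\mu=\lambda-\frac{k_0^2\Theta(a)^2}{a^2-s^2},\qquad g=\frac{k_0^2\Theta(a)}{a^2-s^2}+\frac\mu\Theta-\lambda .
\]
On the axis $\mu\ge0$. The function $g$ vanishes at infinity, and its singularities at $s=R$ and $s=a$ are removable, so $g\in H^2$. By Theorem \ref{suff}, $\Theta$ is optimal. For $R=a$ the same $\Theta$ gives $q=0$, so it is optimal for all larger rates as well. For $0<R\le a$ we obtain
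\[
V(0)-V(R)=\frac{k_0^2}{2a}\big(1-\Theta(a)^2\big)=\frac{2k_0^2R}{(a+R)^2},\qquad P_\Theta k(t)=\frac{2Rk_0}{a+R}e^{-Rt}.
\]
If $k_0=0$, no signal has any value. Theorem \ref{main} now gives the following result.

\begin{theorem}
Let $G\in L^2(\R_+)$, $R>0$, $a=\sqrt{\Gamma/\Lambda}$ and $z=\min(R,a)$. For the problem \eqref{port}, an optimal signal in $\mathcal Z_R$ is
\[
Z=\int_0^\infty e^{-zt}\,dB(t),
\]
whatever the kernel $G$. An optimal portfolio is given by
\[
\dot\pi(t)=-a\pi(t)+u_0(t)+\frac{2az\,\hat G(a)}{\Lambda(a+z)}\,e^{zt}\Big(Z-\int_0^te^{-zs}dB(s)\Big).
\]
The insider's gain per unit time over the best uninformed trader is
\[
\frac{(a\hat G(a))^2}\Gamma\cdot\frac z{(1+z/a)^2}.
\]
\end{theorem}

If $G$ is continuous at $0$ and $\Lambda\to0$, this gain tends to $G(0)^2R/\Gamma$. Value is then proportional to information, as in the frictionless theory of \cite{PK,AIS}.

\begin{thebibliography}{99}

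\bibitem{AIS} J. Amendinger, P. Imkeller and M. Schweizer: Additional logarithmic utility of an insider. Stochastic Process. Appl. 75 (1998), 263--286.

\bibitem{ADI} S. Ankirchner, S. Dereich and P. Imkeller: The Shannon information of filtrations and the additional logarithmic utility of insiders. Ann. Probab. 34 (2006), 743--778.

\bibitem{CJ} R. Chahrour and K. Jurado: Optimal foresight. J. Monetary Econ. 118 (2021), 245--259.

\bibitem{Da} M. H. A. Davis: Anticipative LQG control. IMA J. Math. Control Inform. 6 (1989), 259--265.

\bibitem{De} S. Dereich: The coding complexity of diffusion processes under $L^p[0,1]$-norm distortion. Stochastic Process. Appl. 118 (2008), 938--951.

\bibitem{D} O. Draouil: Optimal insider control of stochastic Volterra equations. arXiv preprint, March 2017.

\bibitem{DO} O. Draouil and B. {\O}ksendal: A Donsker delta functional approach to optimal insider control and applications to finance. Commun. Math. Stat. 3 (2015), 365--421.

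\bibitem{F} H. F\"ollmer: An entropy approach to the time reversal of diffusion processes. Lecture Notes in Control and Inform. Sci. 69, Springer 1985, 156--163.

\bibitem{GK} I. C. Gohberg and M. G. Krein: Systems of integral equations on a half line with kernels depending on the difference of arguments. Amer. Math. Soc. Transl. (2) 14 (1960), 217--287.

\bibitem{GZ} Z. Gu and J. Zhang: On information controls. arXiv:2602.07318.

\bibitem{JY} T. Jeulin and M. Yor: Moyennes mobiles et semimartingales. S\'eminaire de Probabilit\'es XXVII, Springer 1993, 53--77.

\bibitem{KH} V. Kostina and B. Hassibi: Rate-cost tradeoffs in control. arXiv:1612.02126.

\bibitem{LLS} J. Liu, L. Lessard and P. Seiler: Stochastic LQR design with disturbance preview. arXiv:2412.06662.

\bibitem{MDD} N. C. Martins, M. A. Dahleh and J. C. Doyle: Fundamental limitations of disturbance attenuation in the presence of side information. IEEE Trans. Automat. Control 52 (2007), 56--66.

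\bibitem{PK} I. Pikovsky and I. Karatzas: Anticipative portfolio optimization. Adv. Appl. Probab. 28 (1996), 1095--1122.

\bibitem{RR} M. Rosenblum and J. Rovnyak: Hardy Classes and Operator Theory. Oxford University Press 1985.

\bibitem{TEM} T. Tanaka, P. Mohajerin Esfahani and S. K. Mitter: LQG control with minimum directed information: semidefinite programming approach. arXiv:1510.04214.

\bibitem{VP} R. Venkataramanan and S. S. Pradhan: Source coding with feed-forward: rate-distortion theorems and error exponents for a general source. IEEE Trans. Inform. Theory 53 (2007), 2154--2179.

\bibitem{WM} T. Weissman and N. Merhav: On competitive prediction and its relation to rate-distortion theory. IEEE Trans. Inform. Theory 49 (2003), 3185--3194.

\bibitem{YS} Y. Ye and J. Shi: Stochastic optimal control problem under inside information. arXiv:2609.02164.

\end{thebibliography}
\end{document}
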